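# Adaptive Multi-Robot Mapping of Multiscale Log-Gaussian Fields: The Adaptivity Spectrum up to Polylogarithmic Factors in Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *multi-robot adaptive sampling problem* (MASP) of Low, Dolan, and Khosla asks how a robot team should move to map a log-Gaussian hotspot field. It is a non-Markov dynamic program with continuous states. This paper determines its value for every number of robots and of planning stages, up to a polylogarithmic factor in mission time and a vanishing additive term in the normalized error. The setting is an obstacle-free $L\times L$ grid with no prior data and freely chosen starting cells, from which the team has time to reach the whole map. The log-field has constant mean and is a sum of regular finite-range layers with bounded variance per octave. The value is the expectation of an explicit functional of a one-dimensional random walk. A simple ranking policy attains it without using the covariance, and is near-optimal in the same sense for the yield collected.

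For the de Wijs field, whose log-semivariogram is $\gamma^2\log h+O(1)$, we obtain the exact exponents. With $r$ stages, each of $k\le L^2$ robots needs

$$L^{o(1)}\max\{L^{1+\beta}/k,\ (L^2/k)^{1/(2-\beta)}\}$$

steps to reduce the error to a fixed fraction, where $\beta=1/(1+q+\dots+q^{r-1})$ and $q=\min\{2\gamma^2,2\}$. For one fully adaptive robot and $\gamma^2\le 1/2$, we also find the exact limit of the optimal error across the transition.

## Categories and Subject Descriptors

G.3 [**Probability and Statistics**]: stochastic processes; I.2.8 [**Problem Solving, Control Methods, and Search**]: dynamic programming; I.2.9 [**Robotics**]: autonomous vehicles

## General Terms

Algorithms, Performance, Theory

## Keywords

adaptive sampling, log-Gaussian process, de Wijs process, limited adaptivity, informative path planning

## 1. INTRODUCTION

Ore grades and plankton densities vary over many spatial scales, and much of their variance sits in small hotspots. A classical model for ore grades is that of de Wijs, in which the logarithm of the field is Gaussian with a logarithmic semivariogram [4, 5, 17]. Related cascade models have been fitted to plankton [20]. A team mapping such a field should spend its travel on the hotspots, but it can find them only by travelling.

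Low, Dolan, and Khosla [15] formalized this task as MASP. They introduced a spectrum of problems in which the team plans once, in several stages, or after every step. The quantitative question remained: *how much mission time does each further stage save, and which policy obtains the saving?*

This paper answers that question for the multiscale fields of Section 2.1, on an obstacle-free grid with free deployment and no prior data. The answer holds up to a polylogarithmic factor in time and a vanishing additive error (Theorem 2.2). For the de Wijs field it gives exact exponents (Theorem 5.1). The results relate to earlier work as follows.

**Adaptive vs. Non-Adaptive Mapping** For a Gaussian field with known covariance, adaptivity is useless [15], and guarantees can be obtained by deterministic planning [11]. With unknown hyperparameters, its advantage has been bounded through their entropy [13]. For log-Gaussian fields, optimal decisions depend on the data [15], and their advantage has been bounded under an entropy criterion [16]. To our knowledge, no rate was known for MASP itself. We show that adaptivity shortens one robot's mission in a de Wijs field by the factor $L^{\min\{2\gamma^2,1\}+o(1)}$.

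**Few vs. Many Stages** Tan, Ghuge, and Nagarajan [22] cover a submodular function under $m$ explicit scenarios. They show that $r$ rounds cost a factor $m^{1/r}$ in the worst case, up to logarithms. Our fields have a continuum of scenarios, and variance reduction need not be submodular. We characterize the effect of $r$ for each field in the class.

**Lookahead vs. Ranking** Planners with guarantees against the optimal adaptive policy use search trees that grow exponentially with the horizon [9, 14, 15]. Our policy only sorts local averages. Coarse-to-fine sampling is an old idea [8, 19, 21], effort inversely proportional to rank appears in black-box optimization [2], and splitting one tour among several robots is standard [6]. The new point is that this combination competes with every adaptive policy.

**Mapping vs. Hotspot Yield** The experiments in [15] measure both map error and the total quantity sampled. One policy turns out to be near-optimal for both. The two goals nevertheless have different exponents, so an accurate map need not come with a substantial yield.

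**Trees vs. Spatial Fields** Our analysis weights the field by its size at a random point. This device comes from multiplicative cascades and chaos [3, 12], where it isolates the thick points [10]. The cost of searching a branching random walk has been studied for queries on a tree [1, 18]. Here the scales are observed only through their sum, samples must lie on paths, and the number of stages is limited.

## 2. MASP FOR MULTISCALE FIELDS

### 2.1 Terminology and Notation

Let $L=2^J$ with $J\ge1$, and let $\mathcal X=\{0,\dots,L-1\}^2$. Distances $|x-y|$ are in the maximum norm. A *box of level $i$* is a $2^i\times2^i$ block of the dyadic partition of $\mathcal X$. For a random variable $G$, write $\|G\|^2=\mathbb E G^2$.

A *multiscale field* is $Y_x=\exp(\mu+\sum_{j=0}^J Z^j_x)$, where $\mu$ is a constant and the *layers* $Z^j$ are independent centered Gaussian fields satisfying, for all $x,y$:

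- **(M1)** $\operatorname{var}Z^j_x=v_j\le\bar v$;
- **(M2)** $\operatorname{cov}(Z^j_x,Z^j_y)=0$ if $|x-y|\ge2^j$;
- **(M3)** $\|Z^j_x-Z^j_y\|^2\le\kappa v_j|x-y|/2^j$.

Throughout, $C$ denotes a constant depending only on $\bar v$ and $\kappa$. The total variance may grow like $\log L$. Let $u_i=\sum_{j<i}v_j$ be the variance below level $i$.

These conditions cover the nested spherical models of geostatistics. Let $\operatorname{sph}(t)=1-\frac32t+\frac12t^3$ for $t\le1$, and let it be zero beyond. The log-covariance $\int\operatorname{sph}(|x-y|_2/a)\,\nu(da)$ satisfies (M2) and (M3) with $\kappa=9$. To see this, put ranges $a\le1$ in layer $0$, ranges in $(2^{j-1},2^j]$ in layer $j$, and all ranges above $L/2$ in layer $J$. Condition (M1) then bounds the mass of $\nu$ in each group.

The exponential covariance has this form, since $e^{-t}=\frac13\int_0^\infty\operatorname{sph}(t/a)\,a(1+a)e^{-a}da$. Hence so do its mixtures, including Matérn covariances of smoothness at most $1/2$ (see [7]).

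We call a multiscale field a *de Wijs field* if $v_1=\dots=v_J=\gamma^2\log2$. The basic example is $\nu(da)=\gamma^2da/a$ on $(1,L]$, whose semivariogram is $\gamma^2\log|x-y|+O(1)$.

### 2.2 Problem Formulation

There are $k$ robots, whose starting cells are chosen before any data is seen. In one step, each robot waits or moves to one of the four adjacent cells. It observes $Y$ exactly at every cell it occupies. The individual layers are never observed.

An *$r$-stage policy with $n$ steps* proceeds in at most $r$ stages of total length at most $n$. At the start of a stage, it fixes the length of the stage and all paths in it, using the data from earlier stages and possibly independent randomness. The starting cells are sampled in the first stage. Thus $r=1$ is non-adaptive and $r=\infty$ is fully adaptive. The spectrum in [15] uses stages of equal length. Our lower bound does not require this, and our policy can be padded to satisfy it.

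Let $S$ be the final set of sampled cells. The normalized map error and yield are

$$\mathrm{ERR}=\frac{\sum_x\mathbb E[\operatorname{var}(Y_x\mid\text{data})]}{\sum_x\mathbb E Y_x^2},\qquad \mathrm{YLD}=\frac{\mathbb E\sum_{x\in S}Y_x}{\sum_x\mathbb E Y_x}.$$

The numerator of ERR is the objective of MASP. Without any data, $\mathrm{ERR}=1-e^{-u_{J+1}}$.

### 2.3 Mapping as Search

Put $\xi_j(x)=Z^j_x-v_j$. Let $\mathbb P_x$ have density

$$Y_x^2/\mathbb EY_x^2=\prod_{j=0}^Je^{2\xi_j(x)} \tag{1}$$

with respect to the prior $\mathbb P$. Under $\mathbb P_x$ the layers remain independent, and $\xi_j(x)\sim N(v_j,v_j)$. Let $\mathbb P_*$ be the law obtained by drawing a uniform *target* $X\in\mathcal X$ and then drawing the field from $\mathbb P_X$. The target is hidden from the robots.

Let $s_x^2(S)$ be the kriging variance of $\log Y_x$ given the values on a fixed set $S$.

LEMMA 2.1. *Every policy satisfies* $\mathrm{ERR}=\mathbb E_*[1-e^{-s_X^2(S)}]$. *Its yield equals $\mathbb P_*(X\in S)$ computed for the field $Y^{1/2}$, whose layer variances are $v_j/4$.*

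PROOF. Condition on the policy's randomness. The event that $S$ equals a given set is determined by the values on that set. The posterior of $\log Y_x$ is therefore Gaussian with variance $s_x^2(S)$, and

$$\operatorname{var}(Y_x\mid\text{data})=\mathbb E[Y_x^2\mid\text{data}]\,(1-e^{-s_x^2(S)}).$$

Take expectations and note that $\mathbb EY_x^2$ does not depend on $x$. The second claim follows from (1) applied to $Y^{1/2}$. ∎

So mapping amounts to bringing a robot close to one hidden target, which raises the field around itself at every scale.

### 2.4 Value of the Adaptivity Spectrum

Fix $r$, a *tile side* $R=2^\rho\le L$, and an *effort* $B>0$. Let $\xi_j\sim N(v_j,v_j)$ be independent, and define

$$\Xi(i,j)=\sum_{i<h\le j}\xi_h,\qquad A(i)=\max_{i\le j\le\rho}4^je^{-2\Xi(i,j)}\quad(0\le i\le\rho). \tag{2}$$

A chain of levels $\rho=i_0>i_1>\dots>i_m\ge0$ with $0\le m\le r$ is *admissible* if

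$$A(i_{t-1})\le B\,2^{i_t}\qquad(t=1,\dots,m). \tag{3}$$

Let $I$ be the lowest endpoint of an admissible chain, and put

$$\Psi(R,B)=\mathbb E[1-e^{-u_I}].$$

Let $\Upsilon(R,B)$ be the probability that $I=0$ when every $v_j$ is replaced by $v_j/4$.

Informally, $A(i)$ is the area that may still contain the target after a survey at spacing $2^i$. Paths of total length $B$ can sweep that area at spacing $A(i)/B$, which is condition (3). In the proofs we identify $\xi_j$ with $\xi_j(X)$ under $\mathbb P_*$.

THEOREM 2.2. *Consider a multiscale field, $k\ge1$, and $1\le r\le\infty$. Let $H\ge\max\{8,J+1\}$ be a power of two.*

*(a) Let $n\ge1$, let $R$ be the least power of two with $R\ge\min\{n,L\}$, and let $B=knR^2/L^2$. Every $r$-stage policy with $n$ steps satisfies*

$$\mathrm{ERR}\ge\Psi(R,2H^5B)-C/H,\qquad \mathrm{YLD}\le\Upsilon(R,2H^5B)+C/H.$$

*(b) Let $R\le L$ be a power of two with $kR^2\ge L^2$, and let $B\ge R$. Algorithm 1 is an $r$-stage policy with at most $13H^8\max\{R,\,BL^2/(kR^2)\}$ steps, and it satisfies*

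$$\mathrm{ERR}\le\Psi(R,B)+C/\log H,\qquad \mathrm{YLD}\ge\Upsilon(R,B)-C/H.$$

*Its paths depend only on $L,k,r,R,B,H$ and the observations.*

Part (a) is proved in Section 3 and part (b) in Section 4. Together they compare Algorithm 1 with the optimum.

COROLLARY 2.3. *Let $n\ge\max\{1,L/\sqrt k\}$. With $26H^{13}n$ steps, Algorithm 1 has error at most $C/\log H$ above that of every $r$-stage policy with $n$ steps. In the same run, its yield is at most $C/H$ below that of every such policy.*

PROOF. The parameters in (a) satisfy $kR^2\ge L^2$ and $B\ge R$. Apply (b) with effort $2H^5B$, and use $R<2n$. ∎

Choosing $H=O(\log L)$ makes the time factor polylogarithmic and the additive terms $O(1/\log\log L)$. The condition $n\ge L/\sqrt k$ says, up to a constant, that every cell is within reach of some robot.

## 3. A LOWER BOUND FOR ALL POLICIES

Fix a policy and condition on its randomness. Take $R$ and $B$ as in Theorem 2.2(a), and call the boxes of level $\rho$ *tiles*. Let $D_t(x)$ be the distance from $x$ to the cells sampled in stages $1,\dots,t$, with $D_0=\infty$. For $0\le i'\le i\le\rho$, define

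$$F_x(i,i')=\{\,D_{t-1}(x)\ge2^i\text{ and }D_t(x)<2^{i'}\text{ for some stage }t\,\}.$$

Two facts about these events are needed. First, $F_x(i,i')$ is determined by the values $Y_y$ with $|y-x|\ge2^i$. Indeed, the policy can be run on those values alone until it first plans a path that comes closer than $2^i$ to $x$. That plan decides the event.

Second, few of the events can occur together. For a tile $Q$, let $k_Q$ count the robots that start within distance $n+R$ of $Q$. Either there is only one tile or $n\le R$, so $\sum_Qk_Q\le25k$. For $\lambda\le R<2n$, a path of $n$ steps comes closer than $\lambda$ to at most $4\lambda^2+2n\lambda\le10n\lambda$ cells. Hence, for every realization,

$$\sum_{x\in Q}\mathbf 1_{F_x(i,i')}\le10\,n\,k_Q\,2^{i'}. \tag{4}$$

LEMMA 3.1. *With $\mathbb P_*$-probability at least $1-C/H$, every pair $i'\le i\le\rho$ for which $F_X(i,i')$ occurs satisfies $A(i)\le H^5B\,2^{i'}$.*

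PROOF. Write $\Xi_x(i,j)=\sum_{i<h\le j}\xi_h(x)$. Let $x_j$ be the corner of the level-$j$ box containing $x$, and put

$$\zeta_j(x)=\Xi_x(j,J)-\Xi_{x_j}(j,J).$$

By (M3), $\zeta_j(x)$ has variance $V\le\kappa\bar v$. Under $\mathbb P_x$ its mean is also $V$, so $\mathbb E_xe^{4\zeta_j(x)}=e^{12V}$. Markov's inequality and a union bound give

$$\mathbb P_*\big(e^{2\zeta_j(X)}>H\text{ for some }j\big)\le C/H. \tag{5}$$

Fix $i'\le i\le j\le\rho$, and let $G_x$ be the event

$$F_x(i,i')\cap\{4^je^{-2\Xi_x(i,j)}>H^5B2^{i'}\}\cap\{e^{2\zeta_j(x)}\le H\}.$$

It is determined by the layers above $i$ and by the values of the other layers at distance at least $2^i$ from $x$. By (M2), all of these are independent of $(Z^h_x)_{h\le i}$ under $\mathbb P$. The factors with $h\le i$ in (1) therefore integrate to one, and

$$\mathbb P_x(G_x)=\mathbb E\big[\mathbf 1_{G_x}e^{2\Xi_x(i,j)}e^{2\Xi_x(j,J)}\big]\le\frac{4^j}{H^4B2^{i'}}\,\mathbb E\big[\mathbf 1_{F_x(i,i')}\,e^{2\Xi_{x_j}(j,J)}\big].$$

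The last exponential is the same for all $x$ in a level-$j$ box, and it has mean one. By (4), summing over one such box in $Q$ gives at most $10nk_Q4^j/(H^4B)$. Each tile contains $R^2/4^j$ such boxes. Thus

$$\mathbb P_*(G_X)\le\frac1{L^2}\cdot\frac{250\,nkR^2}{H^4B}=\frac{250}{H^4}.$$

There are at most $H^3$ triples $(i',i,j)$. A union bound, together with (5) and (2), completes the proof. ∎

PROOF OF THEOREM 2.2(a). Put

$$i_t=\min\{\rho,\lfloor\log_2\max\{D_t(X),1\}\rfloor\}.$$

This sequence is nonincreasing and starts at $\rho$. Whenever $i_t<i_{t-1}$, the event $F_X(i_{t-1},i_t+1)$ occurs. On the event of Lemma 3.1, the distinct values of $i_t$ therefore form an admissible chain for effort $2H^5B$. So the final value $i$ satisfies $i\ge I$.

If $i\ge1$, every sample is at distance at least $2^i$ from $X$. By (M2), $s_X^2(S)\ge u_i\ge u_I$. If $i=0$, the same inequality is trivial. Also, $X\in S$ forces $i=0$ and hence $I=0$. Lemma 2.1 now gives the error bound, and the same argument for $Y^{1/2}$ gives the yield bound. ∎

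## 4. THE RANK POLICY

### 4.1 Algorithm

Divide $\mathcal X$ into tiles of side $R$. Place $k_R=\lfloor kR^2/L^2\rfloor\ge1$ robots at the corner of each tile, meaning its cell with the smallest coordinates. The tiles operate independently.

Let $\lambda_i=\max\{1,2^i/H\}$. The *probes* of a level-$i$ box are its cells whose two coordinates are multiples of $\lambda_i$. The *score* of the box is the average of $\log Y$ over its probes.

Each tile maintains a connected subgraph $\mathcal G$ of the grid. In the first stage, only the tile itself is *eligible*, and it has rank one. In later stages, a box is eligible if all its probes lie in $\mathcal G$ at the start of the stage, so that its score is known.

```
RANK(R, B, H), in each tile:
1: G ← the corner cell of the tile
2: for stage t = 1, ..., min{r, J} do
3:   for each level i = 0, ..., ρ do
4:     rank the eligible level-i boxes by decreasing score
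5:     for the box b of each rank a = 1, 2, ... do
6:       i' ← least integer in [0, i] with a·4^i ≤ H^3·B·2^(i')
7:       if i' exists, add to G a comb in b through all cells of b
           whose coordinates are multiples of λ_(i')
8:   walk around a spanning tree of G, split among the k_R robots
9:   return to the corner
```

**Algorithm 1:** The rank policy.

A comb consists of parallel rows joined along one side. Apart from writing out the paths, a stage takes $O(L^2\log L)$ arithmetic operations over the whole map.

LEMMA 4.1. *Algorithm 1 uses at most $13H^8\max\{R,BL^2/(kR^2)\}$ steps.*

PROOF. A comb contains the probes of its box. These already lie in $\mathcal G$, except in the first stage, when the comb contains the corner. So $\mathcal G$ stays connected.

The comb of a box of rank $a$ has at most $4^i/\lambda_{i'}\le H^4B/a$ edges. There are at most $H$ levels, and $\sum_{a\le L^2}1/a\le2H$. Each stage therefore adds at most $2H^6B$ edges, and $\mathcal G$ never has more than $2H^7B$ edges.

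The walk in line 8 has length at most $4H^7B$. A robot needs at most $2R$ steps to reach its piece and $2R$ to return. Since $k_R\ge kR^2/(2L^2)$, a stage takes at most $4R+1+8H^7BL^2/(kR^2)$ steps. There are at most $H$ stages. ∎

### 4.2 Policy Quality

We first record two bounds on local averages. Let $b$ be a level-$i$ box, let $x\in b$, and let $\lambda\le2^i$ be a power of two. Let $\bar Z^h$ be the average of layer $h$ over the cells of $b$ whose coordinates are multiples of $\lambda$. Then

$$\|Z^h_x-\bar Z^h\|^2\le\kappa v_h2^{i-h},\qquad \|\bar Z^h\|\le\sqrt{v_h}\,\Big(2^{h-i+1}+\frac{\lambda-1}{2^i}\Big). \tag{6}$$

The first bound follows from (M3) and convexity. For the second, the expression in parentheses bounds the fraction of lattice coordinates, along one axis, that are closer than $2^h$ to a given one. By (M2), only such pairs of cells are correlated.

Let $N(i)$ be the number of level-$i$ boxes in the target's tile whose score is at least that of the target's box. All boxes are counted, whether or not they have been visited.

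LEMMA 4.2. *With $\mathbb P_*$-probability at least $1-C/H$, we have $4^iN(i)\le H^3A(i)$ for all $i\le\rho$.*

PROOF. Condition on $X=x$, and let $b$ be the level-$i$ box containing $x$. At most nine level-$i$ boxes are at distance less than $2^i$ from $b$. Any other box $b'$ in the tile is at a distance in $[2^j,2^{j+1})$ for some $i\le j<\rho$. There are at most $25\cdot4^{j-i}$ boxes for each $j$.

Let $\bar Z^h_b$ and $\bar Z^h_{b'}$ be the probe averages of layer $h$, and put $\Delta^h=\bar Z^h_{b'}-\bar Z^h_b$. We claim that

$$\mathbb E_x\exp\Big(2\sum_h\Delta^h+2\Xi(i,j)\Big)\le C. \tag{7}$$

The expectation factors over the layers. By (1), a linear function $G$ of layer $h$ satisfies

$$\log\mathbb E_xe^{2G}=2\|G+Z^h_x\|^2-2v_h,$$

where the norm is taken under $\mathbb P$. Put $\eta^h=Z^h_x-\bar Z^h_b$. The logarithm of the $h$th factor is bounded as follows, using (6) and the triangle inequality.

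- For $h\le i$, it equals $2\|Z^h_x+\Delta^h\|^2-2v_h$. This is at most $Cv_h(2^{h-i}+1/H)$.
- For $i<h\le j$, it equals $2\|Z^h_x+\bar Z^h_{b'}+\eta^h\|^2-4v_h$. By (M2), $\|Z^h_x+\bar Z^h_{b'}\|^2\le2v_h$. So it is at most $Cv_h2^{(i-h)/2}$.
- For $h>j$, it equals $2\|\bar Z^h_{b'}+\eta^h\|^2-2v_h$. This is again at most $Cv_h2^{(i-h)/2}$.

These bounds sum to at most $C$, because $v_h\le\bar v$ and $H\ge J+1$. This proves (7).

The indicator that $b'$ scores at least as high as $b$ is at most $\exp(2\sum_h\Delta^h)$. By (2), $1/A(i)\le4^{-j}e^{2\Xi(i,j)}$ and $1/A(i)\le4^{-i}$. Therefore

$$\mathbb E_x\frac{4^iN(i)}{A(i)}\le9+\sum_{j=i}^{\rho-1}25\cdot4^{j-i}\cdot4^{i-j}\,C\le CH.$$

Apply Markov's inequality and a union bound over the at most $H$ levels. ∎

The next lemma converts resolution into map error.

LEMMA 4.3. *If $S$ contains all probes of the level-$i$ box containing $x$, then*

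$$1-e^{-s_x^2(S)}\le1-e^{-u_i}+C/\log H.$$

PROOF. If $\lambda_i=1$, then $x\in S$ and there is nothing to prove. Otherwise $\lambda_i=2^{i-c}$, where $c=\log_2H\ge3$.

Take an integer $l\in[i-2c/3,\,i-c/3]$. Predict $\log Y_x$ by the average over those probes that lie in the level-$l$ box containing $x$. Apply (6) at level $l$. A layer $h\le l$ contributes at most $v_h+Cv_h(2^{h-l}+2^{-c/3})$ to the prediction variance. A layer $h>l$ contributes at most $\kappa v_h2^{l-h}$. In particular, the layers $h\ge i$ contribute at most $C2^{-c/3}$ in total. Hence

$$s_x^2(S)\le u_i+C\sum_{h<i}v_h2^{-|h-l|}+C(u_i+1)2^{-c/3}.$$

There are at least $c/6$ choices of $l$. Averaging over them gives $s_x^2(S)\le u_i+C(u_i+1)/c$. The claim follows from the concavity of $1-e^{-u}$ and the inequality $(u+1)e^{-u}\le1$. ∎

PROOF OF THEOREM 2.2(b). Lemma 4.1 bounds the number of steps. Since $B\ge R$, the first stage samples all probes of each tile.

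Work on the event of Lemma 4.2, and take an admissible chain $i_0>\dots>i_m=I$. It has $m\le\min\{r,J\}$. We show by induction that, after stage $t$, all probes of the target's level-$i_t$ box lie in $\mathcal G$.

At the start of stage $t$, the target's level-$i_{t-1}$ box is eligible. Its rank $a$ is at most $N(i_{t-1})$, so

$$a\,4^{i_{t-1}}\le H^3A(i_{t-1})\le H^3B\,2^{i_t}.$$

Line 6 therefore selects some $i'\le i_t$. Since $\lambda_{i'}$ divides $\lambda_{i_t}$, the comb contains the required probes. This completes the induction.

Lemmas 2.1 and 4.3 now give the error bound. If $I=0$, then $X\in S$. Replacing $Y$ by $Y^{1/2}$ changes no ranks, so the same policy also satisfies the yield bound. ∎

## 5. THE DE WIJS FIELD AND DISCUSSION

In this section $\gamma>0$, $\kappa$, and $v_0$ are fixed, and $L\to\infty$. We take the least allowed $H$. Then $H=O(\log L)$, and the additive terms in Theorem 2.2 tend to zero.

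### 5.1 Stages, Team Size, and Mission Time

For $q>0$, define

$$\beta=\frac1{1+q+\dots+q^{r-1}},\qquad T(q)=\max\Big\{\frac{L^{1+\beta}}k,\ \Big(\frac{L^2}k\Big)^{1/(2-\beta)}\Big\}.$$

For $r=\infty$, this means $\beta=\max\{1-q,0\}$.

THEOREM 5.1. *Fix $\varepsilon\in(0,1)$ and consider a de Wijs field. The least $n\ge1$ for which some $r$-stage policy has $\mathrm{ERR}\le\varepsilon$ is*

$$T(\min\{2\gamma^2,2\})\;e^{O(\sqrt{\log L})}.$$

*The least $n\ge1$ for which some $r$-stage policy has $\mathrm{YLD}\ge1-\varepsilon$ is*

$$T(\min\{\gamma^2/2,2\})\;e^{O(\sqrt{\log L})}.$$

*Both estimates are two-sided and uniform over $1\le r\le\infty$ and $1\le k\le L^2$. Algorithm 1 attains the upper bounds.*

PROOF. We treat the error, with $q=\min\{2\gamma^2,2\}$ and $T=T(q)$. The proof for the yield is identical with $\gamma^2/4$ in place of $\gamma^2$.

Fix $0<\delta<\min\{\varepsilon,1-\varepsilon\}/2$. The mean of $2\Xi(i,j)$ is $2\gamma^2(j-i)\log2$, and

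$$\max_{i\le j\le\rho}\{2j-2\gamma^2(j-i)\}=2\rho-q(\rho-i).$$

By Kolmogorov's maximal inequality, there is $w=O(\sqrt J)$ such that, with probability at least $1-\delta$,

$$|\log_2A(i)-2\rho+q(\rho-i)|\le w\quad\text{for all }i\le\rho.$$

Work on this event. Put $g_t=\rho-i_t$ and $\theta=\log_2B-\rho$. Condition (3) implies $g_t\le\theta+w+qg_{t-1}$, and it is implied by $g_t\le\theta-w+qg_{t-1}$. This has two consequences.

(i) *If $B\ge2^{w+2}R^{1+\beta}$, then $I=0$.* Choose each $g_t\le\rho$ as large as the sufficient condition allows. Until the sequence reaches $\rho$, it satisfies $g_t\ge(\beta\rho+1)(1+\dots+q^{t-1})$. The right side exceeds $\rho$ for some finite $t\le r$, so the sequence reaches $\rho$ by then. It is nondecreasing, and a repeated value would persist forever. Hence it increases strictly until it reaches $\rho$.

(ii) *If $\rho\ge\sqrt J$ and $B\le2^{-w-\sqrt J}R^{1+\beta}$, then $I\ge\sqrt J$.* Here $\theta+w\le\beta(\rho-\sqrt J)$, since $\beta\le1$. Every admissible chain therefore has

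$$g_t\le\beta(\rho-\sqrt J)(1+\dots+q^{t-1})\le\rho-\sqrt J.$$

For the upper bound, let $R$ be the least power of two with $R\ge\min\{T,L\}$, and let $B=2^{w+2}R^{1+\beta}$. Since $T\ge L/\sqrt k$, we have $kR^2\ge L^2$. The definition of $T$ gives $R\le2T$ and $R^{\beta-1}L^2/k\le T$. By (i) and Theorem 2.2(b), Algorithm 1 has error at most $\delta+o(1)$ within $13H^82^{w+2}T$ steps.

For the lower bound, let $n=\lfloor T/(2H^52^{w+\sqrt J})\rfloor$. If $n<2^{\sqrt J}$, then $T=e^{O(\sqrt J)}$ and there is nothing to prove. Otherwise take $R$ and $B$ from Theorem 2.2(a). Then $\rho\ge\sqrt J$ and $R\le\min\{T,L\}$, so $R^{\beta-1}L^2/k\ge T$. It follows that

$$2H^5B\le2^{-w-\sqrt J}R^{1+\beta}.$$

By (ii), every policy with $n$ steps has error at least $(1-\delta)(1-o(1))-o(1)$, which exceeds $\varepsilon$ for large $L$. In the yield version, (ii) shows that the yield is at most $\delta+o(1)<1-\varepsilon$. ∎

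**Table 1: Exponent $\alpha$ such that one robot needs $L^{\alpha+o(1)}$ steps.**

| $\gamma^2$ | Map, $r=1$ | Map, $r=2$ | Map, $r=3$ | Map, $r=\infty$ | Yield, $r=\infty$ |
|---|---|---|---|---|---|
| 1/4 | 2 | 5/3 | 11/7 | 3/2 | 15/8 |
| 1/2 | 2 | 3/2 | 4/3 | 1 | 7/4 |
| 1 | 2 | 4/3 | 8/7 | 1 | 3/2 |

Theorem 5.1 has three implications, of which the first and third are visible in Table 1.

First, each additional stage strictly lowers the exponent for one robot, and there is a phase transition at $\gamma^2=1/2$. From that value on, a fully adaptive robot maps the field in $L^{1+o(1)}$ steps, about the time needed to cross it. The exponent approaches its limit geometrically in $r$, except at the critical value, where it equals $1+1/r$.

Second, adding robots gives a linear speed-up only until $k=L^\beta$. Beyond that point, the time decreases like $k^{-1/(2-\beta)}$, because the mission is too short for distant robots to reach a hotspot.

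Third, mapping and collecting are different tasks. For $\gamma^2<2$, one fully adaptive robot has a polynomial range of budgets in which its map error can vanish while every policy collects a vanishing fraction of the expected total.

### 5.2 The Optimal Error Across the Transition

Theorem 2.2 is precise enough to resolve the factor $e^{O(\sqrt{\log L})}$. Let $\Phi$ be the standard normal distribution function.

THEOREM 5.2. *Consider a de Wijs field with $k=1$ and $r=\infty$. Let $\sigma=\gamma\sqrt{\log L}$ and $n=\lceil L^{2-2\gamma^2}e^{2z\sigma}\rceil$, with $z$ fixed. The optimal error with $n$ steps converges to*

- *$1-\Phi(z)$, if $\gamma^2<1/2$ and $z\in\mathbb R$;*
- *$2(1-\Phi(z))$, if $\gamma^2=1/2$ and $z>0$.*

*Algorithm 1 attains these limits within the same $n$ steps.*

PROOF. For large $L$, we have $n/(13H^8)\ge L$. By Theorem 2.2, the optimal error lies between $\Psi(L,2H^5n)-o(1)$ and $\Psi(L,n/(13H^8))+o(1)$, and Algorithm 1 attains the upper bound. So it suffices to find the limit of $\Psi(L,B)$ when $\log B=\log n+O(\log J)$.

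Define

$$M(h)=\max_{h\le i\le J}\log\big(A(i)2^{-i}\big).$$

If $M(0)\le\log(B/2)$, then the chain that descends one level at a time is admissible, and $I=0$.

For the converse, note that $\mathbb Ee^{-2\Xi(i,j)}=1$. With probability $1-O(1/J)$, all of these variables are at most $J^3$. On that event, (2) gives $A(i)\le J^3A(i')$ whenever $i\le i'$. If $A(i)2^{-i}>J^3B$, then no admissible step leads from a level at least $i$ to a level at most $i$. Thus $M(h)>\log(J^3B)$ implies $I\ge h$.

Taking $h=\lceil J^{1/4}\rceil$, so that $u_h\to\infty$, we obtain

$$\mathbb P\big(M(h)>\log(J^3B)\big)-o(1)\le\Psi(L,B)\le\mathbb P\big(M(0)>\log(B/2)\big). \tag{8}$$

Put $q=2\gamma^2$ and $W_g=\Xi(J-g,J)-g\gamma^2\log2$. This is a centered Gaussian walk with $\operatorname{var}W_J=\sigma^2$. By (2),

$$\log A(i)=2\log L-2\Xi(i,J)+\max_{i\le j\le J}\{2\Xi(j,J)-2(J-j)\log2\}.$$

The last maximum lies between zero and the supremum of a walk with negative drift. It is therefore bounded in probability, uniformly in $i$. Hence, uniformly in $g$,

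$$\log\big(A(J-g)2^{g-J}\big)=\log L+(1-q)g\log2-2W_g+O_{\mathbb P}(1).$$

If $q<1$, the maximum over $g$ exceeds the value at the largest allowed $g$ by $O_{\mathbb P}(1)$, because the reversed walk has negative drift. Since $h=o(\sigma)$, both $M(0)$ and $M(h)$ equal $(2-q)\log L-2W_J+o_{\mathbb P}(\sigma)$.

If $q=1$, both $(M(0)-\log L)/(2\sigma)$ and $(M(h)-\log L)/(2\sigma)$ converge in law to the maximum of a standard Brownian motion on $[0,1]$. That maximum exceeds $z>0$ with probability $2(1-\Phi(z))$.

Substituting into (8) proves both limits. ∎

## 6. CONCLUSIONS

For multiscale log-Gaussian fields with bounded variance per octave, the whole adaptivity spectrum of MASP reduces to the recursion (2)–(3), up to a polylogarithmic factor in time and a vanishing additive error. A policy that ranks local averages matches this value without knowing the covariance. In the de Wijs field, the recursion gives the exact exponents for stages, team size, and yield.

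The guarantees are asymptotic. The powers of $H$ have not been optimized, and the constants grow exponentially with $\bar v$. The additive terms leave the rate of decay of very small errors undetermined. As in MASP, both criteria are prior expectations, so rare fields dominate them when $\gamma$ is large. Obstacles, a non-constant mean, and prior data are not covered.

## 7. REFERENCES

[1] L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2(1):77–101, 2019.

[2] P. L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Proc. ALT*, 2019.

[3] N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.*, 22, 2017.

[4] J. Besag and D. Mondal. First-order intrinsic autoregressions and the de Wijs process. *Biometrika*, 92(4):909–920, 2005.

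[5] H. J. de Wijs. Statistics of ore distribution, Part I. *Geologie en Mijnbouw*, 13:365–375, 1951.

[6] G. N. Frederickson, M. S. Hecht, and C. E. Kim. Approximation algorithms for some routing problems. *SIAM J. Comput.*, 7(2):178–193, 1978.

[7] T. Gneiting. Radial positive definite functions generated by Euclid's hat. *J. Multivariate Anal.*, 69(1):88–119, 1999.

[8] J. Haupt, R. M. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 57(9):6222–6235, 2011.

[9] T. N. Hoang, K. H. Low, P. Jaillet, and M. Kankanhalli. Nonmyopic ε-Bayes-optimal active learning of Gaussian processes. In *Proc. ICML*, 2014.

[10] X. Hu, J. Miller, and Y. Peres. Thick points of the Gaussian free field. *Ann. Probab.*, 38(2):896–926, 2010.

[11] K. Jakkala, S. Agarwal, J. O'Kane, and S. Akella. Informative path planning with guaranteed estimation uncertainty. In *Proc. RSS*, 2026. arXiv:2602.05198.

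[12] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22(2):131–145, 1976.

[13] A. Krause and C. Guestrin. Nonmyopic active learning of Gaussian processes: An exploration-exploitation approach. In *Proc. ICML*, 2007.

[14] C. K. Ling, K. H. Low, and P. Jaillet. Gaussian process planning with Lipschitz continuous reward functions. In *Proc. AAAI*, 2016.

[15] K. H. Low, J. M. Dolan, and P. Khosla. Adaptive multi-robot wide-area exploration and mapping. In *Proc. AAMAS*, pages 23–30, 2008.

[16] K. H. Low, J. M. Dolan, and P. Khosla. Information-theoretic approach to efficient adaptive path planning for mobile robotic environmental sensing. In *Proc. ICAPS*, 2009.

[17] G. Matheron. Principles of geostatistics. *Econ. Geol.*, 58(8):1246–1266, 1963.

[18] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 19(4):1273–1291, 2009.

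[19] M. Rahimi, R. Pon, W. J. Kaiser, G. S. Sukhatme, D. Estrin, and M. Srivastava. Adaptive sampling for environmental robotics. In *Proc. ICRA*, 2004.

[20] L. Seuront, F. Schmitt, Y. Lagadeuc, D. Schertzer, and S. Lovejoy. Universal multifractal analysis as a tool to characterize multiscale intermittent patterns: Example of phytoplankton distribution in turbulent coastal waters. *J. Plankton Res.*, 21(5):877–922, 1999.

[21] A. Singh, R. Nowak, and P. Ramanathan. Active learning for adaptive mobile sensing networks. In *Proc. IPSN*, pages 60–68, 2006.

[22] R. Tan, R. Ghuge, and V. Nagarajan. Informative path planning with limited adaptivity. arXiv:2311.12698, 2023.
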